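# On stable distortions by indirect confounding

Claude

*Autonomous unpublished manuscript*

## Summary

A least squares coefficient that hardly changes with the choice of further regressors is often taken to be free of confounding. For direct confounding this inference is unfounded. We ask whether it is justified for indirect confounding, considering population coefficients in linear recursive regressions with correlated residuals. The graph of the system decides between two possibilities. Either there are parameter values for which every choice of further observed regressors gives the same wrong coefficient, or, for all parameter values, the distortion is at most the spread of the coefficients times a power of a collinearity index and a constant depending only on the graph. The exponent may be taken to be a depth $m$ read off the graph. It cannot be lowered for some graphs of depth one, and for each odd $m$ there is a graph that requires an exponent of at least $(m-1)/4$.

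*Key words:* Coefficient stability, collinearity, effect reversal, extreme bounds, indirect confounding, linear least squares regressions, recursive regression graphs, sequential randomization

## 1 Introduction

Suppose that variables are generated one after another by linear regressions and that some background variables go unrecorded. The observed variables $Y_1,\dots,Y_d$ then satisfy recursive equations with correlated residuals $\eta_1,\dots,\eta_d$. Let $\gamma$ be the coefficient of $Y_j$ in the equation that generates the response $Y_1$.

In *On indirect confounding*, referred to below as WC, Wermuth and Cox show that least squares may misrepresent $\gamma$ even if $\eta_1$ and $\eta_j$ are uncorrelated; see also Wermuth and Cox (2008). In one of their illustrations, due to Robins and Wasserman (1997), no choice of observed regressors yields $\gamma$. In their appendix, one regression reverses the sign of $\gamma$ although the observed correlations look harmless. Together, these examples suggest a question. If every regression is wrong, must the regressions at least disagree, and does the extent of their disagreement limit the error?

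For direct confounding the answer is no. Take $Y_1=\gamma Y_2+\eta_1$ and $Y_2=\eta_2$ with correlated residuals, and add any number of variables uncorrelated with both. All regressions give the same distorted coefficient.

The same may happen without any direct confounding. Let

$$
\begin{aligned} Y_1&=\tfrac12Y_2+\eta_1\\ Y_2&=Y_3+\eta_2\\ Y_3&=Y_4+\eta_3\\ Y_4&=\eta_4\end{aligned}
\qquad
\operatorname{cov}(\eta)=\begin{pmatrix}3&0&-1&-1\\0&1&0&-1\\-1&0&1&0\\-1&-1&0&2\end{pmatrix}. \tag{1}
$$

The sum $e$ of the four residuals is uncorrelated with $Y_2,Y_3,Y_4$, and $Y_1=-\frac12Y_2+e$. Thus $\gamma=\frac12$, while the least squares coefficient of $Y_2$ is $-\frac12$ whichever of $Y_3,Y_4$ are included.

For the graphs of the two illustrations in WC, by contrast, exact agreement on a wrong value turns out to be impossible. Our main result is a quantitative form of this statement for all linear systems with a positive definite residual covariance matrix. We attach to the graph and the pair $(1,j)$ a depth $m$, which is infinite exactly when such agreement can occur. If $m$ is finite, then for all parameter values

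$$
\text{distortion}\ \le\ \text{constant}\times(\text{collinearity index})^{m}\times\text{spread}.
$$

Here the spread is the range of the population coefficients of $Y_j$ over all subsets of the other observed explanatory variables, and the constant depends only on $d$ and $m$. No assumption is made about the strength of the unobserved variables, and cancellations between paths are permitted. We show also that the collinearity factor is needed for every graph with a confounding path, and that the worst-case exponent grows linearly with the depth.

Section 2 contains notation and the definition of depth. In Section 3 we state two graphical criteria, prove them, and examine the exponent in two families of systems. Related work is discussed in Section 4. An appendix describes a sequentially randomized trial in which all 1024 regressions nearly agree on the wrong sign.

## 2 Some notation and previous results

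### 2.1 Linear systems and their least squares coefficients

A recursive regression graph $G$ has nodes $N=\{1,\dots,d\}$, with $d\ge3$, arrows $k\leftarrow l$ only for $k<l$, and dashed lines. For $k\leftarrow l$, node $l$ is a parent of $k$ and $k$ is an offspring of $l$. A *system to* $G$ consists of equations in mean-centred variables,

$$
HY=\eta,\qquad \operatorname{cov}(\eta)=\kappa, \tag{2}
$$

where $H$ is unit upper-triangular and $\kappa$ is positive definite. An off-diagonal element of $H$ vanishes unless $G$ has the corresponding arrow, and one of $\kappa$ vanishes unless $G$ has the corresponding dashed line. An edge that is present may carry the value zero.

Such systems arise by marginalizing over background variables in equations with uncorrelated errors, generated over a parent graph. A dashed line then joins two nodes that are connected by an unobserved common-ancestor path (WC, Section 2.2). Every $G$ arises in this way, for instance with one background variable for each dashed line. A double edge indicates direct confounding. Our interest is in graphs without double edges, but the proofs do not need this restriction.

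Fix a parent $j$ of node 1 and put

$$
\gamma=-h_{1j},\qquad R=N\setminus\{1\},\qquad Z=R\setminus\{j\}.
$$

For $C\subseteq Z$, let $\beta_C=\beta_{1|j.C}$ be the coefficient of $Y_j$ in the least squares regression of $Y_1$ on $Y_j$ and $Y_C$. With $\Sigma=\operatorname{cov}(Y)$, the *spread* and the *collinearity index* are

$$
s=\max_C\beta_C-\min_C\beta_C,\qquad v=\frac{\det\Sigma_{RR}}{\prod_{k\in R}\sigma_{kk.R\setminus k}},
$$

where $\sigma_{kk.R\setminus k}$ is the residual variance of $Y_k$ given the other regressors. Thus $1/v$ is the determinant of $\Sigma_{RR}^{-1}$ after scaling to unit diagonal. By Hadamard's inequality, $v$ lies between one and the product of the variance inflation factors $\sigma_{kk}/\sigma_{kk.R\setminus k}$. Throughout, submatrices are formed before inversion.

### 2.2 Paths of confounding and their depth

Let $S\subseteq N$ contain node 1. We write $\operatorname{an}(S)$ for node 1 together with all nodes from which a direction-preserving path within $S$ leads to 1. We write $\operatorname{con}(S)$ for node 1 together with all nodes joined to it by a path of dashed lines within $S$. Define

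$$
S_0=\operatorname{an}(N),\qquad D_t=\operatorname{con}(S_{t-1}),\qquad S_t=\operatorname{an}(D_t)\qquad(t=1,2,\dots). \tag{3}
$$

This alternation is familiar from the identification of intervention distributions (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Its limit is called the closure of node 1 by Shpitser, Evans and Richardson (2018) and Evans (2021).

We say that $j$ *touches* $S$ if $j\in S$ or if $j$ has an offspring in $S\setminus\{1\}$. Then $j$ touches $D_1$ exactly when there is a path

$$
1\ \text{- - -}\ \circ\ \cdots\ \circ\ \text{- - -}\ j\qquad\text{or}\qquad 1\ \text{- - -}\ \circ\ \cdots\ \text{- - -}\ \circ\leftarrow j
$$

whose inner nodes are ancestors of 1. These are the confounding paths of WC, Section 3.4, with a single dashed line between 1 and $j$ representing direct confounding.

The *depth* $m$ is zero if $j$ does not touch $D_1$. Otherwise it is the smallest $t\ge1$ for which $j$ does not touch $S_t$, and it is infinite if there is no such $t$. A finite depth is less than $d$, since the sets $S_t$ decrease strictly until they become constant. The confounded coefficients in Illustrations 1 and 2 of WC have depths two and one, respectively. In system (1) the depth is infinite.

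For $a=S_0\setminus\{1\}$, equation (12) of WC gives the coefficients in the regression of $Y_1$ on its ancestors as

$$
\Pi_{1|a}=-H_{1a}+\kappa_{1a}\kappa_{aa}^{-1}H_{aa}. \tag{4}
$$

The vector $\kappa_{1a}\kappa_{aa}^{-1}$ vanishes outside $D_1$. If $m=0$, column $j$ of $H_{aa}$ vanishes within $D_1$, so that this regression yields $\gamma$.

## 3 Stability of distorted coefficients

**Graphical criterion 1.** *Bounding the distortion by the spread.*

(i) If $m=0$, then $\gamma$ is one of the coefficients $\beta_C$ in every system to $G$.

(ii) If $1\le m<\infty$, then every system to $G$ satisfies

$$
|\gamma-\beta_Z|\ \le\ d^{(2m+3)d}\,v^{m}\,s. \tag{5}
$$

In particular, if all regressions agree, their common value is $\gamma$.

(iii) If $m=\infty$, then for any numbers $\gamma\ne b$ there is a system to $G$ with generating coefficient $\gamma$ and with $\beta_C=b$ for all $C$. The matrix $\Sigma_{RR}$ may be taken not to depend on $\gamma$ and $b$.

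**Graphical criterion 2.** *Detecting the possibility of a nearly stable distortion.* Let $m\ge1$ and let $\gamma\neq b$ be given. For all small $\epsilon>0$ there is a system to $G$ with generating coefficient $\gamma$ such that $\beta_C=b+O(\epsilon)$ for all $C$ and $v=O(\epsilon^{-2d})$.

If $G$ is derived from a given parent graph, the systems in Criterion 1(iii) and Criterion 2 can be generated over that parent graph.

Part (i) is the consequence of (4) noted above. We prove part (ii) in Sections 3.1 and 3.2. The spread is shown to control every product of partial correlations along a path from 1 to $j$, and these products are then followed through the sequence (3). The constructions are given in Section 3.3.

### 3.1 The spread and products along paths

Inequality (5) is unaffected by subtracting a multiple of $Y_j$ from $Y_1$ and by rescaling the regressors. Writing $\pi=\Pi_{1|R}$ and $K=\Sigma_{RR}^{-1}$, we may therefore assume in Sections 3.1 and 3.2 that

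$$
\pi_j=\beta_Z=0,\qquad K_{kk}=1\quad(k\in R).
$$

Then $|\beta_C|\le s$ for all $C$, and $\det K=1/v$.

A *weighting* $W$ assigns a number $W_{kl}=W_{lk}\ge0$ to each pair of distinct nodes, with $W_{kl}\le1$ whenever $k,l\ne1$. In connection with weightings, walks and paths are taken in the complete graph on $N$, a path being a walk without repeated nodes. The weight of a walk is the product of the weights of its steps.

Let $\mu(W)$ be the largest weight of a path from 1 to $j$. A walk from 1 to $j$ that does not return to 1 also has weight at most $\mu(W)$, since removing a closed part cannot decrease its weight.

Let a row vector $\pi$ and a nonnegative definite matrix $K$, with diagonal elements at most one, be indexed by a subset of $R$ containing $j$. They define a weighting by $W_{1k}=|\pi_k|$ and $W_{kl}=|K_{kl}|$, with zero weights at absent nodes. We denote its value of $\mu$ by $\mu(\pi,K)$.

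**Lemma 1.** For the normalized pair $\pi=\Pi_{1|R}$, $K=\Sigma_{RR}^{-1}$, we have $\mu(\pi,K)\le2d^{3(d-2)}s$.

*Proof.* By Cochran's (1938) recursion, omitting the regressors in $O\subseteq Z$ gives

$$
\beta_{Z\setminus O}=-\pi_OK_{OO}^{-1}K_{Oj}.
$$

Let $J=I-K$, which has zero diagonal and contains the partial correlations of the regressors. For $z\in[0,1]^Z$ and $\Theta=\operatorname{diag}(z)$, put

$$
\phi(z)=\det(I-\Theta J_{ZZ}),\qquad \psi(z)=\pi_Z(I-\Theta J_{ZZ})^{-1}\Theta J_{Zj}.
$$

Both $\phi$ and

$$
\phi\psi=-\det\begin{pmatrix}I-\Theta J_{ZZ}&\Theta J_{Zj}\\ \pi_Z&0\end{pmatrix}
$$

are affine in each $z_k$. When $z$ is the indicator of $O$, we have $\phi=\det K_{OO}>0$ and $\psi=\beta_{Z\setminus O}$. The inequalities $\phi>0$ and $s\phi\pm\phi\psi\ge0$ therefore extend from the vertices to the whole cube, so that

$$
|\psi(z)|\le s. \tag{6}
$$

This is the averaging property of subset regressions used by Leamer and Chamberlain (1976).

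We now choose $z$ so that one path dominates $\psi$. We may assume $\mu(\pi,K)>0$. Among all paths $1=k_0,k_1,\dots,k_n=j$, take one that maximizes $d^{-3n}w$, where $w=w_1\cdots w_n$ is its weight. Since $\pi_j=0$, we have $2\le n\le d-1$. Comparison with the path that jumps from $k_a$ to $k_b$ gives

$$
W_{k_ak_b}\le d^{-3(b-a-1)}\,w_{a+1}\cdots w_b\qquad(a<b). \tag{7}
$$

Put $z=1/d$ at $k_1,\dots,k_{n-1}$ and $z=0$ elsewhere. The geometric series for $(I-\Theta J_{ZZ})^{-1}$ converges absolutely. It expresses $\psi(z)$ as a sum over walks from 1 to $j$ with inner nodes among $k_1,\dots,k_{n-1}$. Up to sign, a walk of $n'$ steps contributes its weight times $d^{-(n'-1)}$. The chosen path contributes $w^*=d^{-(n-1)}w$.

Call a step from $k_a$ to $k_b$ irregular if $b\ne a+1$, and call $\ell=|b-a|$ its length. Apply (7) to each step of a walk. The factor $w_1$ then occurs exactly once, and each other $w_i\le 1$ occurs at least once. Moreover, $n'-n$ is the sum of $1-\ell$ over the forward steps and of $1+\ell$ over the backward steps. The contribution of the walk is therefore at most $w^*$ times one factor for each irregular step, namely

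$$
d^{-2(\ell-1)}\ \text{ for a forward step},\qquad d^{-(4\ell-2)}\le d^{-2\ell}\ \text{ for a backward step}.
$$

Irregular forward steps have $n-1$ possible starting points and backward steps have $n-2$. Hence the factors of all possible irregular steps sum to at most

$$
\frac{2n-3}{d^2-1}\le\frac{2d-5}{d^2-1}\le\frac13 .
$$

A walk is determined by the ordered list of its irregular steps. All walks other than the chosen path thus contribute at most $w^*(\frac13+\frac19+\cdots)=w^*/2$. By (6) and the choice of the path,

$$
2s\ \ge\ w^*\ \ge\ d^{-3(n-1)}w\ \ge\ d^{-3(d-2)}\mu(\pi,K).\qquad\square
$$

Eliminating a variable may change every weight along a path by a term containing the reciprocal of a pivot. The next lemma shows that this reciprocal enters the bound only once.

**Lemma 2.** Let $W,W'$ be weightings, let $r\neq1$ and $0<q\le1$. Suppose that

$$
W'_{kl}\le W_{kl}+f_kf_l\quad\text{for all }k\neq l,
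$$

where $f_k\ge0$, $f_k\le W_{kr}/\sqrt q$ for $k\ne r$, and $f_k\le1$ for $k\ne1$. Then $\mu(W')\le d^2\mu(W)/q$.

*Proof.* Take a path $1=k_0,\dots,k_n=j$ with step weights $w_i$ under $W$ and $w'_i$ under $W'$. Apply $w_i'\le w_i+f_{k_{i-1}}f_{k_i}$ successively from the left, stopping in each term at the first step $a$ where the second summand is taken. Do the same from the right for the steps after $a$, stopping at step $b$, with $b=a$ if the second summand is not taken again. All factors between $f_{k_{a-1}}$ and $f_{k_b}$ are at most one, so

$$
\prod_iw_i'\le\prod_iw_i+\sum_{a\le b}\Big(\prod_{i<a}w_i\Big)f_{k_{a-1}}f_{k_b}\Big(\prod_{i>b}w_i\Big).
$$

Each term of the sum is at most $1/q$ times the $W$-weight of the walk $k_0,\dots,k_{a-1},r,k_b,\dots,k_n$, where $r$ is not inserted if it equals $k_{a-1}$ or $k_b$. There are $1+n(n+1)/2\le d^2$ terms in all. $\square$

To *eliminate* a node $r\ne j$ with $q=K_{rr}>0$ from a pair $(\pi,K)$ means to pass to

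$$
\pi'_l=\pi_l-\pi_rK_{rl}/q,\qquad K'_{kl}=K_{kl}-K_{kr}K_{rl}/q\qquad(k,l\ne r). \tag{8}
$$

The matrix $K'$ is again nonnegative definite with diagonal elements at most one. Since $K_{kr}^2\le qK_{kk}$, Lemma 2 applies with $f_k=W_{kr}/\sqrt q$ and $f_r=0$. It gives

$$
\mu(\pi',K')\le d^2\mu(\pi,K)/q. \tag{9}
$$

The same bound holds if the first formula in (8) is replaced by $\pi_l'=\pi_l$.

### 3.2 The amount of distortion for finite depth

For a set $S$ containing node 1, write $S'=S\setminus\{1\}$ and $S^*=S'\cup\{j\}$. For vectors $y$ vanishing outside $S\cup\{j\}$, consider

$$
Q_S(y)=(Hy)_S^{\mathrm T}\,\kappa_{SS}^{-1}\,(Hy)_S .
$$

Completing the square in $y_1$ gives

$$
Q_S(y)=(y_1-\pi^Sy_{S^*})^2/\kappa_{11.S'}+y_{S^*}^{\mathrm T}K^Sy_{S^*}, \tag{10}
$$

where $\kappa_{11.S'}$ is the residual variance of $\eta_1$ given $\eta_{S'}$ and

$$
\pi^S=-H_{1S^*}+\kappa_{1S'}\kappa_{S'S'}^{-1}H_{S'S^*},\qquad K^S=H_{S'S^*}^{\mathrm T}\kappa_{S'S'}^{-1}H_{S'S^*}. \tag{11}
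$$

Put $v_S=\det\kappa_{S'S'}=1/\det K^S_{S'S'}$. We call $S$ *regular* if the diagonal elements of $K^S$ are at most one and $v_S\le v$. For regular $S$, let

$$
\Phi_S=v_S\,\mu(\pi^S,K^S).
$$

Since $(\pi^N,K^N)=(\pi,K)$ and $v_N=v$, the set $N$ is regular and $\Phi_N=v\,\mu(\pi,K)$.

**Lemma 3.** Let $S$ be regular and $D=\operatorname{con}(S)$.

(a) If $r\in S\setminus\{1,j\}$ has no offspring in $S$, then $S\setminus\{r\}$ is regular and $\Phi_{S\setminus\{r\}}\le d^2\Phi_S$.

(b) The set $D$ is regular and $\Phi_D\le d^{2(d-1)}v\,\Phi_S$.

(c) If $j$ does not touch $\operatorname{an}(D)$, then $|\gamma|\le d^{2|S\setminus\{1,j\}|}\,\Phi_S$.

*Proof.* (a) The coordinate $y_r$ enters only component $r$ of $(Hy)_S$. Minimizing $Q_S$ over $y_r$ therefore gives $Q_{S\setminus\{r\}}$. Minimizing (10) jointly over $y_1$ and $y_r$ shows that the pair for $S\setminus\{r\}$ results from $(\pi^S,K^S)$ by eliminating $r$. With $q=K^S_{rr}\le1$ we have $v_{S\setminus\{r\}}=qv_S$, and (9) gives the claim.

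(b) The matrix $\kappa_{SS}$ has zeros between $D$ and $S\setminus D$. Write $\kappa_{S'S'}^{-1}=\Gamma^{\mathrm T}\Gamma$, where $\Gamma$ is upper-triangular with positive diagonal and has the same block structure. For $r\in S'$, let $U_r$ be row $r$ of $U=\Gamma H_{S'S^*}$, and put $q_r=U_{rr}^2$. Then $U_{rk}=0$ for $k<r$, and

$$
K^S=\sum_{r\in S'}U_r^{\mathrm T}U_r,\qquad 0<q_r\le1,\qquad \prod_{r\in S'}q_r=1/v_S. \tag{12}
$$

By (11), $\pi^D$ is the restriction of $\pi^S$ to $D^*$, and $K^D$ is the restriction of $\sum_{r\in D'}U_r^{\mathrm T}U_r$. Also $1/v_D=\prod_{r\in D'}q_r\ge1/v_S$. Hence $D$ is regular.

With $t$ ranging over $S'$, define $K^{(r)}=\sum_{t\ge r}U_t^{\mathrm T}U_t$ and, for $k,l\in S^*$,

$$
W^{(r)}_{1k}=|\pi^S_k|,\qquad W^{(r)}_{kl}=\max\Big\{|K^{(r)}_{kl}|,\ \sum_{t<r}|U_{tk}U_{tl}|\Big\}.
$$

These are weightings because the columns of $U$ have length at most one. The first, $W^{(2)}$, is the weighting of $(\pi^S,K^S)$. The last, $W^{(d+1)}$, dominates that of $(\pi^D,K^D)$.

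If $r\notin S'$, then $W^{(r+1)}=W^{(r)}$. If $r\in S'$, row $r$ of $K^{(r)}$ is $\sqrt{q_r}\,U_r$. Lemma 2 therefore applies to $W^{(r)}$ and $W^{(r+1)}$ with $q=q_r$, with $f_k=|U_{rk}|$ on $S^*$, and with $f_k=0$ elsewhere. By (12),

$$
\mu(\pi^D,K^D)\le d^{2|S'|}\,v_S\,\mu(\pi^S,K^S)\le d^{2(d-1)}\Phi_S .
$$

Multiplication by $v_D\le v$ proves (b).

(c) Here $j\notin D$, because a parent of node 1 lying in $D$ lies in $\operatorname{an}(D)$. Define $y$ on $S^*$ by

$$
y_j=1,\qquad y_k=0\ \ (k\notin D\cup\{j\}),\qquad H_{D'S^*}\,y=0 .
$$

For $k\in D'$, the value $y_k$ is a sum over direction-preserving paths from $j$ to $k$ whose nodes after $j$ lie in $D$. Thus $y_k=0$ for $k>j$. Also $y_k=0$ if $k\in D'$ is a parent of node 1, since otherwise $j$ would touch $\operatorname{an}(D)$. From (11) and the block structure of $\kappa_{SS}$ we obtain

$$
\pi^Sy=\gamma,\qquad U_ry=0\quad(r\in D').
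$$

Starting from $(\pi^S,K^S)$, eliminate the nodes $r\in S'$ with $r<j$ in increasing order. When $r$ is reached, the current matrix is $K^{(r)}$, with pivot $q_r$. Update the vector by (8) if $r\in D$, and merely drop its component $r$ otherwise.

Neither operation changes the product of the vector with $y$. The first subtracts a multiple of $U_r$, and in the second case $y_r=0$. At the end, $y_j=1$ is the only remaining nonzero coordinate, so component $j$ of the final vector equals $\gamma$. Its absolute value is the weight of the one-step path from 1 to $j$. The claim follows from (9) and (12). $\square$

To prove (5), pass from $N$ through $S_0,D_1,S_1,\dots$ to $S_{m-1}$. This uses part (b) exactly $m-1$ times. Each passage from a set $S$ to $\operatorname{an}(S)$ is made by part (a), deleting the nodes of $S\setminus\operatorname{an}(S)$ in increasing order. None of them is $j$, and none has an offspring left when its turn comes. Finally, apply part (c) to $S_{m-1}$.

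Each node of $Z$ gives rise to at most one factor $d^2$ in parts (a) and (c) together. With Lemma 1,

$$
|\gamma|\le d^{2(d-2)}\big(d^{2(d-1)}v\big)^{m-1}\,v\cdot2d^{3(d-2)}s\le d^{(2m+3)d}v^ms .
$$

This proves Criterion 1(ii).

### 3.3 Systems with a stable distortion

The constructions adapt the converging trees used by Drton, Foygel and Sullivant (2011, Section 4) to exhibit failures of identification. Fix a parent graph from which $G$ is derived.

**Lemma 4.** Let $D=\operatorname{con}(D)$. Residuals can be generated over the parent graph so that $e=\sum_{k\in D}\eta_k$ is uncorrelated with $\eta_R$. Each residual outside $D$ may be taken uncorrelated with all other residuals and of arbitrary positive variance, with $\kappa_{DD}$ not depending on these variances.

*Proof.* Give coefficient zero to arrows from background nodes into $N\setminus D$, and coefficient one to all other arrows leaving background nodes. Give variance one to the errors of background nodes and variance $\tau$ to those of nodes in $D$. Then $\kappa_{DD}=\tau I+\Omega$, where $\Omega$ has nonnegative elements which are positive at all dashed lines.

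Let $u$ be the first column of $\kappa_{DD}^{-1}$. For large $\tau$,

$$
u_k=\sum_{n\ge0}(-1)^n\tau^{-n-1}(\Omega^n)_{k1}.
$$

As $D$ is connected, each of these series has a nonzero coefficient. So all $u_k$ are nonzero for some $\tau$. By the definition of $u$, the sum $\sum_{k\in D}u_k\eta_k$ is uncorrelated with every $\eta_l$, $l\ne1$. Now replace $\eta_k$ by $u_k\eta_k$, rescaling the error of node $k$ and the coefficients of its unobserved parents. $\square$

Two further devices are used. First, for a set $S=\operatorname{an}(S)$, select for each $k\in S'$ one arrow from $k$ to a node of $S$. If $j\in S$, select for it the arrow to node 1. Give coefficient one to the selected arrows and zero to all others. The selected arrows form a tree converging to node 1. In this *tree system on* $S$, each $Y_l$ with $l\in S$ is the sum of those $\eta_k$ whose tree path to 1 contains $l$. In particular, $Y_1=\sum_{k\in S}\eta_k$.

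Second, replacing $Y_1$ by $aY_1+a'Y_j$, with $a\ne0$, gives another system generated over the same graph. It leaves $\Sigma_{RR}$ unchanged and applies the map $x\mapsto ax+a'$ to $\gamma$ and to every $\beta_C$.

*Proof of Criterion 1(iii).* The sets (3) decrease to a set $D=\operatorname{an}(D)=\operatorname{con}(D)$, which $j$ touches. Take the residuals of Lemma 4 and the tree system on $D$. Then $Y_1=e$ is uncorrelated with all regressors.

If $j\in D$, the generating coefficient is one and all $\beta_C$ are zero. If $j\notin D$, give coefficient one also to an arrow from $j$ into $D'$. Then $Y_1=Y_j+e$, so the generating coefficient is zero and all $\beta_C$ are one. In both cases the second device gives the prescribed values. $\square$

*Proof of Criterion 2.* Apply Lemma 4 to $D=D_1$, with variance $\epsilon^2$ for the other residuals, and take the tree system on $S_0$. Then

$$
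Y_1=e+\sum_{k\in S_0\setminus D}\eta_k .
$$

For any $C$, the least squares fit of $Y_1$ on $Y_j,Y_C$ thus has variance at most $d\epsilon^2$. Write this fit as $\sum_{k\in R}c_k\eta_k$. Since $\kappa_{DD}$ is fixed and positive definite, $c_k=O(\epsilon)$ for $k\in D'$, while $c_k=O(1)$ for $k\notin D$. The residual $\eta_j$ occurs in no regressor other than $Y_j$, so $\beta_C=c_j$.

If $j\in D$, the generating coefficient is one and all $\beta_C$ are $O(\epsilon)$.

If $j\notin D$, then $j$ has an offspring $k\in D'$. Give the arrow $k\leftarrow j$ the coefficient $1/\epsilon$. This adds $Y_j/\epsilon$ to every variable on the tree path from $k$ to 1 and changes no other variable. In the original fit, the coefficients of the regressors on this path sum to $c_k$. The new coefficient of $Y_j$ is therefore

$$
\beta_C=1/\epsilon+c_j-c_k/\epsilon=1/\epsilon+O(1).
$$

After multiplying $Y_1$ by $\epsilon$, the generating coefficient is $\epsilon$ and all $\beta_C$ are $1+O(\epsilon)$.

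In both cases the second device, with bounded $a$, gives the prescribed $\gamma$ and $b$. Finally, $\det\Sigma_{RR}=\det\kappa_{RR}=O(1)$. The diagonal elements of $\Sigma_{RR}^{-1}=H_{RR}^{\mathrm T}\kappa_{RR}^{-1}H_{RR}$ are $O(\epsilon^{-2})$, since the only possibly unbounded element of $H_{RR}$ lies in a row of $D'$. Hence $v=O(\epsilon^{-2d})$. $\square$

### 3.4 Illustrations for the size of the exponent

Say that a graph *admits the exponent* $p\ge0$ if, for some constant $c$, all systems to it satisfy $|\gamma-\beta_Z|\le cv^ps$. We give two families of graphs without double edges. Those of the first have depth one and admit no exponent below one. The second contains, for each odd $m\ge3$, a graph of depth $m$ that admits no exponent below $(m-1)/4$.

*Illustration 1.* Consider a trial with treatments $T_0,\dots,T_n$, intermediate outcomes $X_1,\dots,X_n$ and response $Y_1=X_{n+1}$, generated by

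$$
T_0=\zeta_0,\qquad X_t=T_0+\dots+T_{t-1}+(\varepsilon_1+\dots+\varepsilon_t),\qquad T_t=-X_t+\zeta_t. \tag{13}
$$

The $\zeta_t$ have variance $\sigma$, the $\varepsilon_t$ have variance one, and all are uncorrelated. The bracket represents an unobserved health status. Each later dose offsets the last outcome and has a randomized component.

The outcomes are joined to one another by dashed lines, and no dashed line meets a treatment. For $Y_j=T_0$, the set $D_1$ consists of the outcomes and $S_1=\{1\}$. So the depth is one, and $\gamma=1$. For $n=1$ this is the graph of Robins and Wasserman (1997).

Equations (13) give $X_t=\zeta_{t-1}+\varepsilon_t$ and $T_t+X_t=\zeta_t$. Suppose that some $T_t$, $t\ge1$, is not a regressor. Then the regressors up to $X_t$ are uncorrelated with the later regressors and with the response, so $\beta_C=0$. If both $T_t$ and $X_t$ are regressors, the same follows after replacing $T_t$ by $\zeta_t$.

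Only $C=\{T_1,\dots,T_n\}$ remains. The variables $T_1+T_0,T_2,\dots,T_n$ and the response are uncorrelated with $T_0$. The covariance matrix $M_n$ of these $n$ regressors is tridiagonal, with diagonal $(1+\sigma,1+2\sigma,\dots,1+2\sigma)$ and adjacent elements $-\sigma$. Their covariances with the response are $(0,\dots,0,\sigma)$. Hence

$$
s=\beta_C=\sigma\,(M_n^{-1})_{n1}=\sigma^n/\det M_n,\qquad \gamma-\beta_Z=1. \tag{14}
$$

Further, $\det\Sigma_{RR}=\sigma^{n+1}$. With $X_0=0$, the matrix $\Sigma_{RR}^{-1}$ belongs to the quadratic form

$$
\sum_{t=0}^n(T_t+X_t)^2/\sigma+\sum_{t=1}^n(X_t-X_{t-1}-T_{t-1})^2. \tag{15}
$$

Multiplying its diagonal elements gives $v=\sigma^{-n}(1+\sigma)^{n+1}(1+2\sigma)^{n-1}$. As $\sigma\to0$, therefore, $v\to\infty$ and

$$
\frac{|\gamma-\beta_Z|}{v\,s}\longrightarrow1 .
$$

For every number of stages, the exponent in (5) is thus exact for this graph.

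*Illustration 2.* We first describe a class of complete graphs. List the nodes in any order ending with $j,1$. Mark each node other than 1 as *omitted* or *fixed*, with $j$ fixed. Join two nodes by a dashed line if the one listed first is omitted, and otherwise by an arrow pointing to the smaller index.

Any variables with a positive definite covariance matrix satisfy a system to this graph, with $\gamma$ obtained by working through the nodes listed before $j$ as follows.

- An omitted variable is discarded.
- For a fixed variable $Y_k$, let $\rho$ be its residual given the remaining variables of larger index. Each remaining $Y_l$ is replaced by $Y_l-g_lY_k$, where $g_l=\operatorname{cov}(Y_l,\rho)/\operatorname{var}(\rho)$. Then $Y_k$ is discarded.

At the end, $\gamma$ is the simple regression coefficient of the final $Y_1$ on the final $Y_j$.

This is clear for two nodes, and it follows in general by induction. Let $k$ be listed first. If it is omitted, take $\eta_k=Y_k$. If it is fixed, take $\eta_k=\rho$, which is uncorrelated with all the modified variables. Substitute $Y_l-g_lY_k$ into their equations. Since $g_l=0$ for $l>k$, this only adds arrows from $k$ to nodes of smaller index, and it leaves $h_{1j}$ unchanged.

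Now let $\xi,\alpha_t,\nu_t,\zeta_t,\omega_t,e_t$ be uncorrelated variables of unit variance, and let $0<\delta\le1<L$. For $t=1,\dots,n$, and also for $t=n+1$ in the last equation, put

$$
\begin{gathered}
P_t=\zeta_t+\nu_t,\qquad A_t=P_t+\alpha_t,\qquad X=L(\xi+A_1+\dots+A_n),\\
V_t=X+\omega_t,\qquad F_t=V_t+\zeta_t,\qquad B_t=\delta X+e_1+\dots+e_t .
\end{gathered} \tag{16}
$$

The order of generation, that is of decreasing index, is

$$
B_1,P_1,A_1,V_1,F_1,\ \dots,\ B_n,P_n,A_n,V_n,F_n,\ X,\ B_{n+1},
$$

with $Y_j=X$ and $Y_1=B_{n+1}$. The list consists of $n$ cycles followed by $X,B_{n+1}$. Cycle $t$ is

$$
A_t\ \text{(fixed)},\quad B_t,\ P_t\ \text{(omitted)},\quad F_t\ \text{(fixed)},\quad V_t\ \text{(omitted)}.
$$

All fixed nodes are parents of node 1, while $B_t,P_t$ are parents of $A_t$ and $V_t$ is a parent of $F_t$. Thus $S_0=N$. Round $2t-1$ of (3) removes $A_t$ and then $B_t,P_t$. Round $2t$ removes $F_t$ and then $V_t$. Hence $S_{2n}=\{1,j\}$ and $m=2n+1$.

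The fit of $B_{n+1}$ on $X$ and any further regressors is the last $B_t$ among them, or $\delta X$ if there is none. So $\beta_Z=0$ and $s=\delta$.

The regressors are a transformation, with determinant $\pm1$, of $X$ and the variables $\alpha_t,\nu_t,\zeta_t,\omega_t,e_t$ for $t\le n$. Hence $\det\Sigma_{RR}=L^2$. By (16), each of the latter variables, and also $\xi=X/L-\sum A_t$, is a combination of regressors with coefficients at most one in absolute value. The diagonal elements of $\Sigma_{RR}^{-1}$ are therefore at most $d$, and

$$
v\le d^dL^2. \tag{17}
$$

It remains to compute $\gamma$ as $\delta\to0$ with $L$ fixed. Put $X_t=L(\xi+A_t+\dots+A_n)$, so that $X_{n+1}=L\xi$. We claim that before cycle $t$ the remaining variables are, up to $O(\delta^2)$, those of (16) with two changes:

- $X$ is replaced by $X_t$ in $X$, $V_u$ and $F_u$;
- $\delta X$ is replaced in each $B_u$ by $\delta\{(1-L)^{t-1}X_t+E_t\}$, where $E_t$ is a combination of the $\alpha,\nu,\zeta,\omega$ with index below $t$.

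This holds for $t=1$. Assume it for $t$. The residual of $A_t$ given $B_t,P_t$ is $\alpha_t+\delta c\,(e_1+\dots+e_t)+O(\delta^2)$ for some constant $c$. Up to $O(\delta^2)$, the multiplier $g$ is then $L$ for $X,V_u,F_u$ and zero for the later $P_u,A_u$. It is also zero to this order for the later $B_u$, because the residual is uncorrelated with $B_t$ and

$$
B_u-B_t=e_{t+1}+\dots+e_u+O(\delta^2).
$$

Fixing $A_t$ thus replaces $X_t$ by $X_{t+1}$ in $X,V_u,F_u$ and leaves the other variables unchanged to this order.

After $B_t,P_t$ are discarded, the residual of $F_t$ given $V_t$ is $\zeta_t+O(\delta^2)$. Since $X_t=X_{t+1}+L(\zeta_t+\nu_t+\alpha_t)$, the multiplier is $\delta L(1-L)^{t-1}+O(\delta^2)$ for each $B_u$, and it is $O(\delta^2)$ for the other variables. Subtracting this multiple of $F_t=X_{t+1}+\omega_t+\zeta_t+O(\delta^2)$ leaves $\delta(1-L)^t$ as the coefficient of $X_{t+1}$ in $B_u$. This proves the claim for $t+1$.

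After the last cycle, $\gamma=\delta(1-L)^n+O(\delta^2)$. If the graph admits the exponent $p$, then letting $\delta\to0$ and using (17) gives

$$
(L-1)^n\le c\,(d^dL^2)^p\qquad\text{for all }L>1 .
$$

Hence $p\ge n/2=(m-1)/4$.

## 4 Discussion

Comparing a coefficient across sets of regressors has a long history; see Leamer (1978), and Okubo (2026) for a recent graphical treatment. Lu and White (2014) and Chen and Pearl (2015) study which comparisons are informative. Su and Henckel (2022) give conditions under which an invalid adjustment produces some disagreement for almost all parameter values. Conclusions about the size of the bias have been drawn from stability by relating unobserved to observed selection (Oster, 2019), or by assuming symmetrically distributed coefficients (Chen, Minorics and Janzing, 2022). Inequality (5) uses only the graph, holds at every parameter value, and concerns graphs for which no adjustment is valid in general. We know of no earlier bound of this kind.

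The division into finite and infinite depth is closest to work on identification. Systems without double edges are identified for almost all parameter values (Brito and Pearl, 2002). Drton, Foygel and Sullivant (2011) show that the whole system is identified everywhere exactly when no induced subgraph with two or more nodes has both a converging spanning tree of arrows and a connected dashed part. System (1) is one of the exceptional points: the same covariance matrix arises with $\gamma=-\frac12$ and $\eta_1=e$, so no correction can recover $\gamma$ there. For distributions of unrestricted form, Evans (2021) uses closures to characterize when two variables can be equal and independent of all other observed variables. Criterion 1(iii) is a linear counterpart of his construction. These results do not compare the size of a distortion with the spread, which is the purpose of (5), Criterion 2 and Section 3.4.

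Confounding paths are instances of the inducing paths of Verma and Pearl (1990). Expansions over walks of partial correlations, as in Lemma 1, are used by Malioutov, Johnson and Willsky (2006). The recursion in Lemma 3(c) is a linear form of the g-computation formula of Robins (1986).

The results concern population coefficients in linear systems. The constant in (5) is crude and is not intended for numerical sensitivity analysis. For depths above one the best exponent remains undetermined; for odd $m$, its worst-case value lies between $(m-1)/4$ and $m$.

## References

Brito, C. & Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* **9**, 459–474.

Chen, B. & Pearl, J. (2015). Exogeneity and robustness. Technical report, University of California, Los Angeles.

Chen, Y.-L., Minorics, L. & Janzing, D. (2022). Correcting confounding via random selection of background variables. arXiv:2202.02150.

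Cochran, W.G. (1938). The omission or addition of an independent variate in multiple linear regression. *Suppl. J. R. Statist. Soc.* **5**, 171–176.

Drton, M., Foygel, R. & Sullivant, S. (2011). Global identifiability of linear structural equation models. *Ann. Statist.* **39**, 865–886.

Evans, R.J. (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.

Leamer, E.E. (1978). *Specification Searches.* New York: Wiley.

Leamer, E.E. & Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *J. R. Statist. Soc. B* **38**, 85–94.

Lu, X. & White, H. (2014). Robustness checks and robustness tests in applied economics. *J. Econometrics* **178**, 194–206.

Malioutov, D.M., Johnson, J.K. & Willsky, A.S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7**, 2031–2064.

Okubo, S. (2026). A multiverse of good and bad controls: candidate causal graphs for interpreting model robustness analysis. arXiv:2609.16618.

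Oster, E. (2019). Unobservable selection and coefficient stability: theory and evidence. *J. Bus. Econ. Statist.* **37**, 187–204.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* **7**, 1393–1512.

Robins, J. & Wasserman, L. (1997). Estimation of effects of sequential treatments by reparameterizing directed acyclic graphs. *Proc. 13th Conf. on Uncertainty in Artificial Intelligence*, 409–420.

Shpitser, I., Evans, R.J. & Richardson, T.S. (2018). Acyclic linear SEMs obey the nested Markov property. *Proc. 34th Conf. on Uncertainty in Artificial Intelligence.*

Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proc. 21st National Conf. on Artificial Intelligence*, 1219–1226.

Su, Z. & Henckel, L. (2022). A robustness test for estimating total effects with covariate adjustment. arXiv:2206.07533.

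Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. *Proc. 18th National Conf. on Artificial Intelligence*, 567–573.

Verma, T. & Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. 6th Conf. on Uncertainty in Artificial Intelligence.*

Wermuth, N. & Cox, D.R. (undated). On indirect confounding. Manuscript, Chalmers/Göteborgs Universitet and Nuffield College, Oxford.

Wermuth, N. & Cox, D.R. (2008). Distortion of effects caused by indirect confounding. *Biometrika* **95**, 17–33.

## Appendix. Illustration of an effect reversal shared by all regressions

Take the trial (13) with $\sigma=1$. Subtract $\frac12T_0$ from the response, so that the first treatment has generating coefficient $\gamma=\frac12$.

By (14), all but one of the $4^n$ regressions give the coefficient $-\frac12$, and the remaining one gives $-\frac12+1/\det M_n$. The determinants satisfy $\det M_n=3\det M_{n-1}-\det M_{n-2}$ and are the alternate Fibonacci numbers $2,5,13,34,89,\dots$

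| $n$ | Regressions | $\gamma$ | Smallest coefficient | Largest coefficient |
|---|---|---|---|---|
| 1 | 4 | .5000 | −.5000 | .0000 |
| 2 | 16 | .5000 | −.5000 | −.3000 |
| 3 | 64 | .5000 | −.5000 | −.4231 |
| 4 | 256 | .5000 | −.5000 | −.4706 |
| 5 | 1024 | .5000 | −.5000 | −.4888 |

The intermediate outcomes have variance 2 and the treatments have variance at most 3. By (15), the corresponding diagonal elements of $\Sigma_{RR}^{-1}$ are at most 3 and 2. Every variance inflation factor is therefore at most 6, however long the trial, while the ratio of distortion to spread grows exponentially with $n$. So even at depth one, with every treatment randomized, this ratio has no bound in terms of the largest variance inflation factor alone.
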